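# A Short Convergence Proof for the Bilevel Trust-Region Interior-Point Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bilevel Trust-Region Interior-Point Method (BTRIPM) relaxes the value function constraint of a bilevel program and treats the relaxed problems with a log barrier. Its main theorem gives convergence, with a rate, to a strict local solution. We give a short proof of this theorem. We factor the gradient of the lower-level gap through an averaged Hessian of full column rank. One pseudoinverse then gives both the limiting multipliers and the test directions for the second-order conditions. The barrier step needs only compactness. The proof removes two hypotheses and one of the two terms in the rate.

## 1 Introduction

In bilevel optimization (BLO), some of the variables must solve an inner optimization problem. We study

$$\min_{x\in\mathbb R^m,\;y\in\mathbb R^n}F(x,y)\quad\text{s.t.}\quad c(x)\ge0,\quad y\in\operatorname{argmin}f(x,\cdot),\tag{1}$$

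where $c=(c_1,\dots,c_\kappa)$. With $f^*(x)=\min_y f(x,y)$, the last constraint says that the *gap* $h=f-f^*$ vanishes. The BTRIPM of [1] imposes $h\le\mu$ and lets $\mu\to0$. The gradient of $h$ vanishes in the limit, so the multiplier of this constraint usually diverges. The difficulty is to carry second-order information through this limit.

### 1.1 Related Work

Liu et al. [2] introduced a log-barrier method for a relaxed value function constraint. The analysis of local minimizers that we reprove is due to [1], and we know of no other proof of it. From [1] we keep the auxiliary problem (7) and the rescaling of the divergent multiplier by the lower-level error.

First-order limits of this kind are also known elsewhere. Ye et al. [3, Proposition 1] obtain one under a constant rank condition. Bai, Zeng and Zhang [4] use a similar rescaling for a regularized gap function with lower-level constraints. At second order, Chen, Ma and Zhang [5, Lemma 5.1] compare the Hessian of a penalized value function with the hyper-Hessian. They assume lower-level strong convexity and Lipschitz third derivatives, and have no upper-level constraints.

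Our tools are classical. The factorization (4) is Hadamard's lemma. Projecting a critical direction onto nearby tangent spaces is standard in penalty proofs of second-order conditions [6, Section 3.1], and [1] does this for the constraints on $x$. Minimizing a barrier function on a small compact set goes back to Fiacco and McCormick [7].

### 1.2 Our Contributions

The main result of [1] is its Theorem 3.5, which rests on its Theorems 3.2 and 3.4. We prove all three without using any lemma of [1]. The simplification comes from projecting onto the kernel of the transposed *averaged* Hessian block. The resulting directions are exactly tangent to the relaxed constraint, and the divergent part of the Lagrangian Hessian is negligible on them.

- We obtain the first- and second-order limits from a single full-rank matrix, with no case distinctions.
- We prove the main theorem without central path theory. We need neither strict complementarity for the relaxed problems nor long inner loops, and the rate $O(\eta^{-k/2})+O(u^{-k/2})$ becomes $O(u^{-k/2})$.
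- We show that the intermediate rate in [1, Theorem 3.3] is false for $C^2$ data. We prove it under a Lipschitz condition, which the hypotheses of the main theorem imply.

**Notation.** As in [1], the functions $F,f,c_i$ are $C^2$. We write $p=(x,y)$, and $\partial$ and $\partial^2$ denote the gradient and Hessian in $p$. Set

$$H=\partial^2_{yy}f,\qquad B=\begin{pmatrix}\partial_y\partial_xf\\ H\end{pmatrix}\in\mathbb R^{(m+n)\times n}.$$

Thus $B$ consists of the last $n$ columns of $\partial^2f$, and $B^T$ is the Jacobian of $\partial_yf$. Complete proofs are in the appendix.

## 2 The Bilevel Trust-Region Interior-Point Method

Fix $\mu_0,\tau_0>0$, factors $u,\eta>1$, and inner loop lengths $T_k\ge1$. Outer iteration $k$ of the method treats the problem

$$\min_pF(p)\quad\text{s.t.}\quad c(x)\ge0,\quad h(p)\le\mu_k:=\mu_0u^{-k}.\tag{2}$$

For $l=1,\dots,T_k$, a trust-region solver seeks a local minimizer of

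$$g_{k,l}(p)=F(p)-\tau_{k,l}\ln(\mu_k-h(p))-\tau_{k,l}\sum_{i=1}^\kappa\ln c_i(x).\tag{3}$$

The barrier parameter starts at $\tau_0$ and is divided by $\eta$ before every inner step, so $0<\tau_{k,l}\le\tau_0\eta^{-k}$. As in [1], the analysis concerns exact local minimizers of (2) and (3), and the solver does not enter it.

The next proposition contains all that we need about the gap.

**Proposition 2.1.** *Let $H(\bar p)\succ0$ at $\bar p=(\bar x,\bar y)$, and let $z(x)\in\operatorname{argmin}f(x,\cdot)$ be continuous near $\bar x$ with $z(\bar x)=\bar y$. For $p=(x,y)$ put*

$$q=(x,z(x)),\qquad d=y-z(x),\qquad \hat B(p)=\int_0^1B(q+t(p-q))\,dt.$$

*Then, near $\bar p$, the function $h$ is $C^2$ and, for some constant $a>0$,*

$$\partial h(p)=\hat B(p)\,d,\tag{4}$$

$$\partial^2h(p)=B(q)H(q)^{-1}B(q)^T+\partial^2f(p)-\partial^2f(q),\tag{5}$$

$$h(p)\ge a\|d\|^2.\tag{6}$$

## 3 Theoretical Investigations

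We number the statements as in [1]. Standard terminology is recalled in Appendix A.

**Assumption 3.1.**

1. Local minimizers $\bar p_k=(\bar x_k,\bar y_k)$ of (2) converge to $\bar p=(\bar x,\bar y)$. If this holds only along a subsequence, $k$ ranges over that subsequence.
2. $H(\bar p)\succ0$.
3. A selection $z(x)\in\operatorname{argmin}f(x,\cdot)$ is continuous near $\bar x$, with $z(\bar x)=\bar y$.
4. The gradients $\partial_xc_i(\bar x)$, $i\in\mathcal A:=\{i:c_i(\bar x)=0\}$, are linearly independent.

By items 1 and 3, $\bar p$ is feasible for (1). Every feasible point of (1) is also feasible for

$$\min_pF(p)\quad\text{s.t.}\quad c(x)\ge0,\quad\partial_yf(p)=0.\tag{7}$$

Up to an additive constant, the Lagrangians of (2) and (7) are

$$L(p;\lambda,\gamma)=F-\gamma^Tc+\lambda h,\qquad \bar L(p;\gamma,\nu)=F-\gamma^Tc+\nu^T\partial_yf.$$

**Theorem 3.2.** *Under Assumption 3.1, for large $k$, LICQ holds for (2) at $\bar p_k$, and $\bar p_k$ is a KKT point with multiplier $(\lambda_k,\gamma_k)$. Put $\nu_k=\lambda_k(\bar y_k-z(\bar x_k))$. Then $(\gamma_k,\nu_k)$ converges, and its limit $(\gamma,\nu)$ is the unique KKT multiplier of (7) at $\bar p$.*

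**Theorem 3.3.** *If, in addition, $B$ is Lipschitz near $\bar p$, then $\|\partial\bar L(\bar p_k;\gamma_k,\nu_k)\|=O(u^{-k/2})$.*

We turn to second-order conditions. For large $k$, the subspace

$$S_k=\{s:\ \partial h(\bar p_k)^Ts=0,\ \ \partial c_i(\bar x_k)^Ts=0\text{ for all }i\in\mathcal A\}$$

lies in the critical cone of (2) at $\bar p_k$, because every $c_i$ active there has $i\in\mathcal A$. Call numbers $w_k\ge0$ *curvature bounds* if, for large $k$,

$$s^T\partial^2L(\bar p_k;\lambda_k,\gamma_k)s\ge w_k\|s\|^2\qquad\text{for all }s\in S_k.\tag{8}$$

By Theorem 3.2 and the second-order necessary conditions, $w_k=0$ is always allowed. In [1], the numbers $w_k$ are specified only in the proofs of Lemmas D.9 and D.10, as lower bounds for this Hessian on critical directions. They therefore satisfy (8).

**Theorem 3.4.** *Let Assumption 3.1 hold, let $f$ be $C^3$ near $\bar p$, and let strict complementarity hold for (7) at $\bar p$. Let $w_k$ be any curvature bounds.*

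1. *Every nonzero $s$ in the critical cone of (7) at $\bar p$ satisfies*
$$s^T\partial^2\bar L(\bar p;\gamma,\nu)s\ge\Big(\limsup_{k\to\infty}w_k\Big)\|s\|^2\ge0.$$
2. *If $\limsup_k w_k>0$, then the second-order sufficient conditions hold for (7) at $\bar p$, and $\bar p$ is a strict local solution of (1).*

We can now state the main theorem.

**Theorem 3.5.** *Let the hypotheses of Theorem 3.4 hold with $\limsup_kw_k>0$, and let $T_k\ge1$ be arbitrary.*

1. *For large $k$ there are local minimizers $p_k^*=(x_k^*,y_k^*)$ of $g_{k,T_k}$ that converge to the strict local solution $\bar p$ of (1).*
2. *For every sequence of local minimizers $p_k^*$ of $g_{k,T_k}$ converging to $\bar p$, there are multipliers $(\gamma_k^*,\nu_k^*)\to(\gamma,\nu)$ with $\gamma_k^*\ge0$ and*
$$\|\partial\bar L(p_k^*;\gamma_k^*,\nu_k^*)\|=O(u^{-k/2}).$$

Theorem 3.5 of [1] also assumes strict complementarity for (2) and large $T_k$. It concludes that a subsequence of barrier minimizers converges to a strict local solution, with residual $O(\eta^{-k/2})+O(u^{-k/2})$. It thus follows from the statement above.

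Both versions involve a choice of barrier minimizers, and Section 5.1 shows that this is unavoidable. The choice made in [1] is a family $p^*_{k,l}$ tending to $\bar p_k$ as $l\to\infty$. Part 2 covers that choice too: take $T_k$ so large that $\|p^*_{k,T_k}-\bar p_k\|\le1/k$.

## 4 Comparison of the Proofs

Table 1 shows what replaces each part of the original argument. Both proofs use the textbook optimality conditions in Appendix A. Beyond these, ours uses only elementary analysis and linear algebra.

**Table 1:** The two proofs. Lemma numbers in the middle column refer to [1].

| Step | Proof in [1] | This paper |
|---|---|---|
| LICQ and multipliers | Lemmas D.1, D.2, D.5–D.7; two cases for $\partial_yF(\bar p)$; subsequences | One continuous left inverse |
| Second-order limit | Lemmas D.3, D.10; block diagonalization; derivatives of a Schur complement; corrected test directions | One orthogonal projection and (5) |
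| Barrier convergence | Lemma D.9; two imported central path results; a rule for $T_k$ | Minimization over a fixed ball |
| Rate | Estimate at $\bar p_k$, then transfer along the central path | The multiplier lemma, applied at $p_k^*$ |

## 5 Toy Examples

Both examples have $m=n=1$ and no constraints on $x$. They explain the form of the statements and are not used in the proofs.

### 5.1 The Barrier Minimizers Must Be Chosen

Let $f=y^2$ and $F=\varphi(x)+y^2$, where $\varphi$ is smooth, equals $x^2$ near $0$, and is constant near $1$. The hypotheses of both versions of Theorem 3.5 hold with $\bar p_k=(0,0)$ and $w_k=2$. The point $(1,0)$ is a local minimizer of every $g_{k,l}$, but it is not a strict local solution of (1).

### 5.2 Theorem 3.3 Fails for $C^2$ Data

Theorem 3.3 is stated in [1] without the Lipschitz condition. Take

$$F=-y,\qquad f=\frac{y^2}2+\frac{y^2(x-y)^2}{(x^2+y^2)^{3/4}},\qquad f(0,0)=0.$$

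The second term of $f$ is smooth away from the origin and positively homogeneous of degree $5/2$. Hence $f$ is $C^2$ and $H(0,0)=1$. Also $z\equiv0$ and $h=f\ge y^2/2$. So $\bar p_k=(\sqrt{2\mu_k},\sqrt{2\mu_k})$ solves (2), and Assumption 3.1 holds at the origin.

With $b_k=\sqrt2\,\mu_k^{1/4}$ we have $B(\bar p_k)=(-b_k,1+b_k)^T$. The smallest residual over all multipliers is

$$\min_{\nu\in\mathbb R}\|(0,-1)^T+\nu B(\bar p_k)\|=\frac{b_k}{\sqrt{b_k^2+(1+b_k)^2}}.$$

This has order $u^{-k/4}$, so it is not $O(u^{-k/2})$. The main theorem is unaffected, since it assumes $f\in C^3$.

## 6 Conclusion and Discussion

Although $\partial h$ vanishes in the limit, its factor $\hat B$ keeps full column rank. Working with this factor reduces the convergence theorem of [1] to the continuity of a pseudoinverse, one Hessian estimate and a compactness argument. Neither proof bounds the work of the trust-region solver or guarantees which local minimizer it returns.

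# Appendix

Appendix A records the textbook facts that we use. Appendix B proves Proposition 2.1, and Appendix C proves the theorems.

## A Definitions and Facts from Nonlinear Programming

Consider minimizing $\theta$ subject to $\alpha_i\ge0$ and $\beta_j=0$, with data that are $C^2$ near a feasible point $p$.

- *LICQ* means that the gradients of the equalities and of the active inequalities are linearly independent at $p$.
- A *KKT multiplier* is a pair $(\gamma,\nu)$ with $\gamma\ge0$ and $\gamma_i\alpha_i(p)=0$ for which the Lagrangian $\theta-\gamma^T\alpha+\nu^T\beta$ is stationary at $p$.
- *Strict complementarity* means that some KKT multiplier has $\gamma_i>0$ for every active $i$.
- The *critical cone* consists of the $s$ with $\partial\beta_j(p)^Ts=0$ for all $j$ and $\partial\alpha_i(p)^Ts\ge0$ for all active $i$, with equality when $\gamma_i>0$.

**Theorem A.1** ([8, Theorems 12.1, 12.5 and 12.6]).

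*(a) Necessary conditions. A local minimizer satisfying LICQ has a unique KKT multiplier, and the Hessian of the Lagrangian is positive semidefinite on the critical cone.*

*(b) Sufficient conditions. If a feasible point has a KKT multiplier for which this Hessian is positive on all nonzero vectors of the critical cone, then it is a strict local minimizer.*

## B Proof of Section 2

### B.1 Proof of Proposition 2.1

By the implicit function theorem, the solutions of $\partial_yf=0$ near $\bar p$ form the graph of a $C^1$ function of $x$. By continuity, this function is $z$. Differentiating $\partial_yf(q)=0$ shows that $d=y-z(x)$ has Jacobian $H(q)^{-1}B(q)^T$ with respect to $p$.

Since $f^*(x)=f(q)$ and $\partial_yf(q)=0$, the chain rule gives

$$\partial h(p)=\partial f(p)-\partial f(q),\qquad\text{where } q=p-(0,d).$$

In particular, $h$ is $C^2$. The fundamental theorem of calculus on the segment from $q$ to $p$ gives (4). Differentiating the displayed identity gives (5), because $B$ is the last block of columns of $\partial^2f$.

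Finally, choose $a>0$ with $H\succeq2aI$ near $\bar p$. Taylor's formula for $f(x,\cdot)$ at $z(x)$ gives (6). ∎

## C Proof of Section 3

Throughout, Assumption 3.1 holds. Append the active upper-level gradients to $\hat B$ as columns:

$$M(p)=\big[\ \hat B(p)\ \ \ (-\partial c_i(x))_{i\in\mathcal A}\ \big].$$

This matrix is continuous near $\bar p$, and $\hat B(\bar p)=B(\bar p)$. It has full column rank at $\bar p$. Indeed, if $M(\bar p)\binom{v}{v'}=0$, the last $n$ rows give $H(\bar p)v=0$. So $v=0$, and then $v'=0$ by Assumption 3.1(4). Hence the left inverse

$$M^+=(M^TM)^{-1}M^T$$

exists and is continuous near $\bar p$.

**Lemma C.1.** *Let $p_k=(x_k,y_k)\to\bar p$, $\lambda_k\ge0$ and $\gamma_k\ge0$ satisfy*

$$\partial L(p_k;\lambda_k,\gamma_k)=0,\qquad\gamma_{k,i}\,c_i(x_k)\to0\quad\text{for all }i.$$

*Put $d_k=y_k-z(x_k)$ and $\nu_k=\lambda_kd_k$. Then $(\gamma_k,\nu_k)$ converges, and its limit is the unique KKT multiplier of (7) at $\bar p$. If $B$ is Lipschitz near $\bar p$, then*

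$$\|\partial\bar L(p_k;\gamma_k,\nu_k)\|=O\big(\sqrt{h(p_k)}\big).$$

*Proof.* For $i\notin\mathcal A$ we have $c_i(\bar x)>0$, so $\gamma_{k,i}\to0$. By (4), stationarity reads

$$M(p_k)\binom{\nu_k}{(\gamma_{k,i})_{i\in\mathcal A}}=-\partial F(p_k)+\sum_{i\notin\mathcal A}\gamma_{k,i}\,\partial c_i(x_k).\tag{9}$$

Multiplying by $M^+(p_k)$ shows that $(\gamma_k,\nu_k)$ has a limit $(\gamma,\nu)$. Here $\gamma\ge0$ vanishes outside $\mathcal A$, and the limit of (9) is $\partial\bar L(\bar p;\gamma,\nu)=0$. So $(\gamma,\nu)$ is a KKT multiplier. It is unique because $M(\bar p)$ is injective.

Subtracting $\partial L(p_k;\lambda_k,\gamma_k)=0$ from $\partial\bar L$ gives

$$\partial\bar L(p_k;\gamma_k,\nu_k)=\big(B(p_k)-\hat B(p_k)\big)\nu_k.$$

If $B$ is Lipschitz, this is $O(\|d_k\|)$, and (6) finishes the proof. ∎

### C.1 Proof of Theorems 3.2 and 3.3

Let $d_k=\bar y_k-z(\bar x_k)$. For large $k$, every $c_i$ active at $\bar x_k$ has $i\in\mathcal A$. If the gap constraint is active, then $h(\bar p_k)=\mu_k>0$, so $d_k\ne0$. By (4), a nontrivial combination of the active gradients is therefore $M(\bar p_k)$ times a nonzero vector, and cannot vanish. This proves LICQ.

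Theorem A.1(a) now supplies $(\lambda_k,\gamma_k)$. Both theorems follow from Lemma C.1 with $p_k=\bar p_k$, since $h(\bar p_k)\le\mu_0u^{-k}$. ∎

### C.2 Proof of Theorem 3.4

By strict complementarity, the critical cone of (7) at $\bar p$ is $\ker M(\bar p)^T$. Take a nonzero $s$ in it and project:

$$s_k=s-M(\bar p_k)M^+(\bar p_k)s.$$

Then $M(\bar p_k)^Ts_k=0$, and $s_k\to s$ because $M^+(\bar p)s=0$. In particular $\hat B(\bar p_k)^Ts_k=0$, so $s_k\in S_k$ by (4).

Put $q_k=(\bar x_k,z(\bar x_k))$, so that $\bar p_k-q_k=(0,d_k)$. Since $f$ is $C^3$ and $\nu_k=\lambda_kd_k$, identity (5) gives

$$\lambda_k\partial^2h(\bar p_k)=\lambda_kB(q_k)H(q_k)^{-1}B(q_k)^T+\int_0^1\partial^2(\nu_k^T\partial_yf)\big(q_k+t(\bar p_k-q_k)\big)\,dt.$$

As $\nu_k\to\nu$, the integral tends to $\partial^2(\nu^T\partial_yf)(\bar p)$. For the first term, $B$ is $C^1$, so

$$B(q_k)^Ts_k=\big(B(q_k)-\hat B(\bar p_k)\big)^Ts_k=O(\|d_k\|).$$

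The quadratic form of the first term at $s_k$ is thus $O(\lambda_k\|d_k\|^2)=O(\|\nu_k\|\,\|d_k\|)$, which tends to $0$. Adding the convergent Hessians of $F-\gamma_k^Tc$ and using (8), we obtain

$$w_k\|s_k\|^2\le s_k^T\partial^2L(\bar p_k;\lambda_k,\gamma_k)s_k\ \longrightarrow\ s^T\partial^2\bar L(\bar p;\gamma,\nu)s.$$

This proves part 1.

If $\limsup_kw_k>0$, then $\bar p$ is a strict local minimizer of (7) by Theorem A.1(b). The feasible set of (1) contains $\bar p$ and lies in that of (7). This proves part 2. ∎

### C.3 Proof of Theorem 3.5

Write $\tau_k=\tau_{k,T_k}$, so $\tau_k\to0$.

*Part 1.* By Theorem 3.4 and Proposition 2.1, there is a closed ball $U$ centered at $\bar p$ such that $h$ is $C^2$ on $U$ and $\bar p$ is the only minimizer of $F$ on $U\cap\{c\ge0,\ h=0\}$. Choose $C>0$ with $c_i\le C$ on $U$ for all $i$. Up to an additive constant, $g_{k,T_k}$ equals

$$G_k=F-\tau_k\ln(1-h/\mu_k)-\tau_k\sum_i\ln(c_i/C).$$

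Set $G_k=+\infty$ outside $\{c>0,\ h<\mu_k\}$. On $U$, each barrier term is nonnegative and tends to $+\infty$ as its constraint becomes active. So $G_k\ge F$ on $U$, and $G_k$ is lower semicontinuous there. Let $p_k^*$ minimize $G_k$ over $U$.

By Assumption 3.1(4), there is $v$ with $\partial_xc_i(\bar x)^Tv=1$ for all $i\in\mathcal A$. For small $\varepsilon>0$, the point

$$r_\varepsilon=(\bar x+\varepsilon v,\ z(\bar x+\varepsilon v))$$

lies in $U$ and satisfies $c>0$ and $h=0$. Hence

$$F(p_k^*)\le G_k(p_k^*)\le G_k(r_\varepsilon)\longrightarrow F(r_\varepsilon)\qquad(k\to\infty).$$

In particular $G_k(p_k^*)$ is finite, so every cluster point of $(p_k^*)$ lies in $U\cap\{c\ge0,\ h=0\}$. Letting $\varepsilon\to0$ shows that its objective value is at most $F(\bar p)$, so it equals $\bar p$. Thus $p_k^*\to\bar p$. For large $k$, the point $p_k^*$ is interior to $U$ and is therefore a local minimizer of $g_{k,T_k}$.

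*Part 2.* Let $p_k^*\to\bar p$ be any local minimizers of $g_{k,T_k}$, and put

$$\lambda_k^*=\frac{\tau_k}{\mu_k-h(p_k^*)}>0,\qquad\gamma_{k,i}^*=\frac{\tau_k}{c_i(x_k^*)}>0.$$

Then $\partial L(p_k^*;\lambda_k^*,\gamma_k^*)=\partial g_{k,T_k}(p_k^*)=0$ for large $k$, and $\gamma^*_{k,i}c_i(x_k^*)=\tau_k\to0$. Since $f$ is $C^3$, the matrix $B$ is Lipschitz near $\bar p$. With $\nu_k^*=\lambda_k^*(y_k^*-z(x_k^*))$, Lemma C.1 gives $(\gamma_k^*,\nu_k^*)\to(\gamma,\nu)$ and

$$\|\partial\bar L(p_k^*;\gamma_k^*,\nu_k^*)\|=O(\sqrt{\mu_k})=O(u^{-k/2}).\qquad∎$$
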